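# Statistical Garbling Schemes and Distribution Designs Can Be Made Perfect

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a negligible error can substantially shorten the messages of non-interactive cryptographic protocols with information-theoretic security. We work with distribution designs, a model that includes garbling schemes, private simultaneous messages, conditional disclosure of secrets, and non-interactive multiparty computation. A dealer samples $N$ correlated variables. Certain pairs of tuples, each of at most $d$ variables, must be identically distributed, and certain other pairs must have disjoint supports. Our main result shows that if these requirements can be met up to an error of $N^{-17d}$ with $b$-bit variables, then they can be met exactly with $O(d(b+\log N))$-bit variables. In particular, the same functions have polynomial-size garbling schemes under statistical and under perfect security. The proof adapts the opportunistic guesses and fictitious searches that Tsitsiklis, Xu, and Xu introduced for private sequential learning.

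## 1. Introduction

A private protocol has to reveal one piece of information while hiding everything else. It is often convenient to allow a very small error in both requirements, so that hash collisions and the tails of noise distributions can be ignored. A protocol with such errors is called *statistical*, and one without them is called *perfect*. This paper asks how much communication can be saved by settling for the former.

Informally, the setting is the following. A *dealer* prepares a large table of correlated messages, without knowing which of them will be sent. An *observer* later sees a few entries of the table. Some selections of entries must look alike to the observer, which expresses privacy. Other selections must be distinguishable, which expresses correctness.

Suppose that the dealer can meet these requirements with short messages and a negligible error. Can she also meet them exactly? How much longer do the messages become? Does the answer depend on the task? We give one conversion that applies to every task of this form, with an overhead that is linear in the number of entries observed.

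### 1.1. Motivating Examples

*Example 1: private simultaneous messages (PSM).* Each of $n$ parties holds an $\ell$-bit input $x_i$. Using common randomness, each party sends one message to a referee, who should learn $f(x_1,\dots,x_n)$ and nothing else (Feige et al. 1994, Ishai and Kushilevitz 1997).

*Example 2: garbling.* A garbling scheme, or decomposable randomized encoding, is the case $\ell=1$ of Example 1. In its robust version, known as non-interactive multiparty computation, the referee may obtain both possible messages of some parties. She should then learn only the function of those parties' inputs that remains when the other inputs are fixed (Beimel et al. 2014a).

*Example 3: conditional disclosure of secrets (CDS).* The parties of Example 1 also hold a common secret bit, and the referee knows their inputs. She should learn the bit if $f(x)=1$, and nothing about it otherwise (Gertner et al. 2000).

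### 1.2. Preview of the Main Result

Let $N$ be the size of the table, and $d$ the largest number of entries observed together. We show that a solution with $b$-bit messages and error $N^{-17d}$ yields a perfect solution with messages of $O(d(b+\log N))$ bits. Two consequences are the following.

1. For two-party PSM and CDS, a protocol with $b$-bit messages and error $2^{-36(\ell+2)}$ can be made perfect with $O(b+\ell)$-bit messages.
2. A family of functions on $n$ bits has garbling schemes of size $\mathrm{poly}(n,\log(1/\epsilon))$ for every error $\epsilon>0$ if and only if it has perfect garbling schemes of size $\mathrm{poly}(n)$. The same holds for robust schemes.

Our starting point is the Opportunistic Bisection strategy of Tsitsiklis et al. (2018). Their learner first tests a few guesses for an unknown value. If a guess is right, her later queries are no longer needed for accuracy, and she draws them from a fictitious search. The event is unlikely, but it prevents an eavesdropper from ruling the guesses out.

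We use this freedom quantitatively. Our dealer guesses which entries will be observed and fills them with a fictitious view. All other entries carry enough information to override that view if the guess is wrong. A guess is right with probability only $N^{-O(d)}$, but this is still much larger than the error of the given solution. The distribution of the fictitious views can therefore be chosen to cancel the error exactly. The main difficulty is that wrong guesses create new errors, which must also be cancelled, all within a fixed alphabet.

### 1.3. Related Work

Distribution designs were introduced by Beimel et al. (2016). For their best-known special cases, the perfect and statistical versions have been studied separately. Applebaum et al. (2018) prove separate lower bounds for the two versions of PSM, and Applebaum and Vasudevan (2019) exhibit a linear gap between perfect and constant-error CDS. To our knowledge, a superpolynomial gap at exponentially small error had not been excluded, even for two-party PSM. There, the general bound available for perfect protocols is exponential in $\ell$ (Beimel et al. 2014b).

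The question has received the most attention in secret sharing (Beimel and Ishai 2001, Kaced 2011, Csirmaz 2020, Jafari and Khazaei 2020). Much of that literature concerns the information ratio, where the access structure is fixed and the secret is arbitrarily long. A recent preprint (arXiv:2612.42440) obtains perfect schemes in that regime, and reports an approximation theorem of Peng for all finite access structures. Our result concerns a single instance, with overhead polynomial in the number of parties. It also covers tasks in which the dealer does not know the information to be hidden.

Beimel and Franklin (2007) and Beimel et al. (2025) study *weak privacy*, under which the observer merely cannot exclude any secret, and give short weakly private constructions. This notion is close to that of Tsitsiklis et al. (2018). It asks for equal supports, whereas we need equal distributions.

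Several of our tools are known. Tournaments as bounded time-stamps are due to Israeli and Li (1993), and the tournaments we use to Erdős (1963). Storing values in a random interpolating polynomial is a standard device; see Garimella et al. (2021). Exact correction of nearly correct marginals appears in Alon et al. (2003), and the extension of consistent marginals to a signed measure in Abramsky and Brandenburger (2011). Those corrections do not preserve the support conditions that correctness requires.

### 1.4. Organization

Section 2 defines the model, and Section 3 states the main result. Section 4 illustrates the obstacles with small examples. The proof occupies Sections 5 and 6. Section 7 lists some remaining questions.

## 2. The Distribution Design Model

Fix integers $N\ge2$ and $1\le d\le N$, and let $[N]=\{1,\dots,N\}$. Logarithms are in base 2. A *matching* is a bijection $\sigma:A\to B$ between subsets of $[N]$ of size at most $d$. We also regard a matching as a set of pairs.

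Let $\Sigma$ be a finite alphabet, and let $f$ be a signed measure on $\Sigma^V$. We write $\|f\|=\sum_x|f(x)|$, and denote by $f|_A$ the marginal on $A\subseteq V$. If $\sigma:A\to B$ is a matching with $B\subseteq V$, then $\sigma^*f$ denotes the image of $f$ under the map $x\mapsto x\circ\sigma$. It is a signed measure on $\Sigma^A$.

### 2.1. Designs and Solutions

**Definition 2.1.** A *design* $\mathcal D$ on $N$ variables, of width $d$, consists of two sets of matchings, $\mathcal P$ and $\mathcal C$. An *$\epsilon$-solution* is a probability distribution $\mu$ on $\Sigma^{[N]}$ that satisfies the following.

1. Privacy constraints: $\frac12\|\mu|_A-\sigma^*\mu\|\le\epsilon$ for every $\sigma:A\to B$ in $\mathcal P$.
2. Correctness constraints: $\frac12\|\mu|_A-\rho^*\mu\|\ge1-\epsilon$ for every $\rho:A\to B$ in $\mathcal C$.

Its *length* is $\lceil\log|\Sigma|\rceil$. A $0$-solution is called *perfect*.

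### 2.2. Protocols as Designs

For PSM, there is one variable for each pair $(i,x_i)$, namely the message of party $i$ on input $x_i$. Two inputs $x,x'$ in the domain of $f$ define the matching $(i,x_i)\mapsto(i,x_i')$. It belongs to $\mathcal P$ if $f(x)=f(x')$, and to $\mathcal C$ otherwise. Thus $N=n2^\ell$ and $d=n$. The function may be partial and may have any range.

For robust garbling, we add constraints for each coalition $T$ that is to be tolerated. The matching fixes both variables of each party in $T$, and sends $(i,x_i)$ to $(i,x_i')$ for $i\notin T$. It belongs to $\mathcal P$ whenever $x$ and $x'$ leave the same residual function on $T$. Here $N=2n$ and $d\le2n$.

For CDS, the variables are $(i,x_i,s)$, where $s$ is the secret. The matching $(i,x_i,0)\mapsto(i,x_i,1)$ belongs to $\mathcal C$ if $f(x)=1$, and to $\mathcal P$ otherwise. Here $N=n2^{\ell+1}$ and $d=n$. Sharing a secret bit is described similarly, with variables $(i,s)$ and one matching per coalition.

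We say that a protocol has error $\epsilon$ if decoding fails with probability at most $\epsilon$, and views that should look alike are within total variation distance $\epsilon$. The message table of such a protocol is a $2\epsilon$-solution. Conversely, a perfect solution gives a perfect protocol: each party receives its own variables as its randomness.

## 3. Main Result

**Theorem 3.1 (Perfect Solutions from Statistical Ones).** *Let $\mathcal D$ be a design on $N$ variables, of width $d$. If $\mathcal D$ has an $N^{-17d}$-solution of length $b$, then it has a perfect solution of length at most*
$$(3d+4)\max\big\{b,\ \lceil\log((2d+2)N)\rceil\big\}+6d+3 .$$

Substituting the parameters of Section 2.2 gives the following.

**Corollary 3.2.**

1. *Suppose that a function of $n$ inputs, of $\ell$ bits each, has a PSM (respectively, CDS) protocol with $b$-bit messages and error $(n2^{\ell+1})^{-18n}$. Then it has a perfect one with messages of $O(n(b+\ell+\log n))$ bits.*
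2. *Suppose that a function of $n$ bits has a garbling scheme with $b$-bit messages and error $(2n)^{-36n}$, robust against some family of coalitions. Then it has a perfect scheme, robust against the same family, with messages of $O(n(b+\log 2n))$ bits.*

In particular, a superpolynomial lower bound for perfect garbling would also hold for statistical garbling.

The theorem has two limitations. First, the error must be exponentially small in $d\log N$. This is available whenever the length of a statistical solution is polynomial in $\log(1/\epsilon)$, but we do not amplify solutions of constant error. Second, the theorem bounds the length of the messages, and makes no claim about the time needed to sample them.

## 4. Examples of Repair Strategies

**Strategy 1: Discarding bad outcomes.** Consider variables $s_1,\dots,s_m,t_1,\dots,t_m$. All pairs $(s_i,t_i)$ must have the same law, and $(s_i,t_i)$ must be distinguishable from $(s_i,t_j)$ for $j\ne i$. We obtain an $\epsilon$-solution by giving $s_i$ and $t_i$ the same random string of $\lceil\log(1/\epsilon)\rceil$ bits, independently for each $i$.

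In a perfect solution, the values of the $s_i$ are always distinct, since $s_i=s_j$ would imply $(s_i,t_j)=(s_j,t_j)$. Its length is therefore at least $\log m$. Outcomes with collisions can be discarded only if some outcome has none, and no constant-factor conversion exists when $\epsilon=N^{-o(1)}$.

**Strategy 2: Reweighting.** Require that $X_1$ and $X_2$ have the same law, and that $(X_1,X_2)$ be distinguishable from $(X_2,X_1)$. The pair $(U,U+1)$, with $U$ uniform on $[m]$, is a $(1/m)$-solution. Every distribution on such pairs has $\mathbb E X_2=\mathbb E X_1+1$. Thus no reweighting is perfect, however small the error, and new outcomes are needed.

**Strategy 3: Wrapping around.** The previous example is repaired by counting modulo 3, which replaces a linear order by a cyclic one. In a general design there is no counter to wrap. We will attach one, in the form of labels from a tournament, to record which entries override which.

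## 5. Proof of the Main Result: Opportunistic Solutions

Throughout the proof, let
$$M=N^d,\qquad \epsilon=M^{-17},\qquad \delta=M^{-9}.$$
Note that $M\ge2$, $2^d\le M$, and $d^d\le M$. There are at most $M$ nonempty subsets of $[N]$ of size at most $d$, at most $M$ matchings with a given domain, and at most $M^2$ nonempty matchings.

Let $R=2d+2$ and $w=\max\{b,\lceil\log(RN)\rceil\}$, and let $\mathbb F$ be the field with $2^w$ elements. We regard the given $\epsilon$-solution as the law of a random vector $X\in\mathbb F^{[N]}$.

In this section, we construct a finite family of perfectly correct and almost private solutions. Each one plants a prescribed fictitious view with substantial probability.

### 5.1. Good Assignments

Let $\mathcal G$ consist of the identity matchings, together with all compositions of restrictions of members of $\mathcal P$ and of their inverses. It is closed under restriction, inversion, and composition.

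In a shortest expression for $\sigma:A\to B$ in $\mathcal G$, the partial compositions are distinct matchings with domain $A$. There are at most $M$ of these. Hence the laws of $X|_A$ and $X\circ\sigma$ are within total variation distance $M\epsilon$.

For each $\rho:A\to B$ in $\mathcal C$, fix a test $E_\rho\subseteq\mathbb F^A$ such that
$$\mathbb P(X|_A\notin E_\rho)\le\epsilon,\qquad \mathbb P(X\circ\rho\in E_\rho)\le\epsilon .$$

**Definition 5.1.** An assignment $x\in\mathbb F^V$, with $V\subseteq[N]$, is *good* if the following hold for every $\rho:A\to B$ in $\mathcal C$, and every $\sigma\in\mathcal G$ with range contained in $V$.

1. If $\sigma$ has domain $A$, then $x\circ\sigma\in E_\rho$.
2. If $\sigma$ has domain $B$, then $x\circ\sigma\circ\rho\notin E_\rho$.

If $x$ is good, then so are its restrictions, and so is $x\circ\pi$ for every $\pi\in\mathcal G$ with range in $V$.

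**Lemma 5.2.** *There is a probability distribution $P$ on good assignments in $\mathbb F^{[N]}$ such that $\|P|_A-\sigma^*P\|\le\delta$ for every $\sigma:A\to B$ in $\mathcal G$.*

*Proof.* Definition 5.1 imposes at most $2M^3$ conditions on $X$, each of which fails with probability at most $(M+1)\epsilon$. So $X$ is good except with probability at most $3M^4\epsilon<1$. Let $P$ be its law conditioned on being good. Then
$$\|P|_A-\sigma^*P\|\le2(M\epsilon+6M^4\epsilon)\le14M^4\epsilon\le M^8\epsilon=\delta.\qquad\square$$

### 5.2. Symbols and Legal Views

Fix a tournament on a set $\mathcal L$ of $2^{6d+3}$ *labels*, in which, for every set of at most $2d+1$ labels, some other label beats all of them. Such a tournament exists by the argument of Erdős (1963). With $q=2d+1$ and $m=8^q$, a random tournament on $m$ vertices fails with probability at most $m^q(1-2^{-q})^{m-q}<1$. Fix also disjoint sets $T_1,\dots,T_R\subseteq\mathbb F$, each of size $N$.

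A *symbol* is a tuple $(\lambda,r,\alpha,u,c,k)$ consisting of:

- a label $\lambda\in\mathcal L$ and a *register* $r\in[R]$, which together form its *stamp*;
- a *tag* $\alpha\in T_r$ and a *value* $u\in\mathbb F$;
- a polynomial $c$ over $\mathbb F$ of degree less than $d$;
- a vector of *keys* $k=(k_1,\dots,k_R)\in\mathbb F^R$.

The set $\Omega$ of symbols will be the alphabet of the perfect solution. Since the tag determines the register,
$$\log|\Omega|\le(3d+4)w+6d+3. \tag{1}$$

A *view* on $V$ is an element $v\in\Omega^V$. Suppose that some label $\lambda$ in $v$ beats all other labels in $v$, and that all symbols with label $\lambda$ have the same register $r$ and the same polynomial $c$. We then define $\mathrm{Dec}(v)\in\mathbb F^V$ by
$$\mathrm{Dec}(v)_j=\begin{cases}u(v_j),&\text{if $v_j$ has label }\lambda,\\ c(\alpha(v_j))-k_r(v_j),&\text{otherwise.}\end{cases}$$
In all other cases, $\mathrm{Dec}(v)$ is undefined. Thus the symbols with the top label supply their own values and override the values of the others. The rule commutes with renaming the positions.

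**Definition 5.3.** A view $v$ on $V$ is *legal* if its tags are distinct, and $\mathrm{Dec}(v|_W)$ is defined and good for every nonempty $W\subseteq V$ with $|W|\le d$.

Legality is preserved by restriction and by composition with members of $\mathcal G$.

**Lemma 5.4.** *Every probability distribution on legal views on $[N]$ satisfies the correctness constraints with zero error.*

*Proof.* Let $\rho:A\to B$ be in $\mathcal C$, and let $v$ be legal. Apply Definition 5.1 with identity matchings. We obtain $\mathrm{Dec}(v|_A)\in E_\rho$, whereas $\mathrm{Dec}(v\circ\rho)=\mathrm{Dec}(v|_B)\circ\rho\notin E_\rho$. The two supports are therefore disjoint. $\square$

We need the keys in an unused register to be uniformly random. The following symmetry ensures this. Let $H$ be the additive group of tuples $h=(h_1,\dots,h_R)$ of polynomials of degree less than $d$. It acts on a symbol with register $r$ and tag $\alpha$ by
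$$c\mapsto c+h_r,\qquad k_s\mapsto k_s+h_s(\alpha)\quad(s\in[R]),$$
and on a view by acting on all its symbols at once. The action leaves $\mathrm{Dec}$ unchanged, and hence preserves legality.

**Definition 5.5.** A signed measure on $\Omega^V$ is *admissible* if it is $H$-invariant and supported on legal views.

Admissibility is preserved by linear combinations, by marginals, and by $\sigma^*$ for $\sigma\in\mathcal G$.

A stamp $(\lambda,r)$ is *fresh* for a set of stamps if $\lambda$ beats all their labels and $r$ differs from all their registers. Every set of at most $2d+1$ stamps has a fresh stamp. A stamp is fresh for a view, or for a measure, if it is fresh for all stamps that occur in the view, or in the support.

### 5.3. Completing a Fictitious View

Let $y$ be a legal view on a set $W$ with $|W|\le d$, and let $\theta=(\lambda,r)$ be fresh for $y$. We complete $y$ to a random view on $[N]$ as follows.

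1. Draw $z\sim P$.
2. Draw $c$ uniformly among the polynomials of degree less than $d$ that satisfy
$$c(\alpha(y_j))=k_r(y_j)+z_j,\qquad j\in W. \tag{2}$$
3. Keep $y$ on $W$. Give each $i\notin W$ the symbol $(\lambda,r,\alpha_i,z_i,c,k^i)$. The $\alpha_i$ are uniformly random distinct elements of $T_r$, and the $k^i$ are independent and uniform.

Equation (2) is solvable because there are at most $d$ tags and they are distinct. This procedure is a Markov kernel. For a signed measure $f$ on such views $y$, we denote the resulting signed measure by $K_\theta f$. Clearly $\|K_\theta f\|\le\|f\|$ and $(K_\theta f)|_W=f$.

**Lemma 5.6.** *Let $f$ be admissible on $\Omega^W$, with $|W|\le d$, and let $\theta$ be fresh for $f$.*

*(a) The measure $K_\theta f$ is admissible.*

*(b) For every $A\subseteq[N]$, we have $(K_\theta f)|_A=\big(K_\theta(f|_{W\cap A})\big)|_A$.*

*(c) Let $\pi:A\to B$ be in $\mathcal G$, with $W\subseteq B$, and let $\pi_W$ be its restriction to $\pi^{-1}(W)$. Then*
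$$\big\|\pi^*(K_\theta f)-(K_\theta\,\pi_W^*f)|_A\big\|\le\delta\|f\|.$$

*Proof.* (a) The new tags lie in $T_r$ and the old ones do not, so all tags are distinct. Consider a nonempty set $U$ of at most $d$ positions. If $U\subseteq W$, its decoding is good because $y$ is legal. Otherwise $\lambda$ is the top label on $U$, and (2) shows that the decoding is $z|_U$, which is good.

Applying $h\in H$ to the completion of $y$ shifts both sides of (2) equally, and leaves the new keys uniform. The result therefore has the law of the completion of $h\cdot y$. Since $f$ is invariant, so is $K_\theta f$.

(b) No symbol of $y$ has register $r$. An element of $H$ whose only nonzero component is $h_r$ therefore changes only the keys $k_r(y_j)$, $j\in W$. By interpolation, it can change them by an arbitrary vector. Hence the weight $f(y)$ does not depend on these keys.

The keys $k_r(y_j)$ with $j\in W\setminus A$ affect the view on $A$ only through (2). Each choice of them leaves the same number of solutions $c$. Averaging over them makes $c$ uniform subject to the equations with $j\in W\cap A$ alone. After this averaging, the law of the view on $A$ depends on $y$ only through $y|_{W\cap A}$, and it is the law given by completing $y|_{W\cap A}$.

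(c) Fix $y$. The two views on $A$ are obtained by applying the same randomized rule to $z\circ\pi$ and to $z|_A$, respectively. By Lemma 5.2, their laws differ by at most $\delta$ in norm. Now sum over $y$ with weights $|f(y)|$. $\square$

Part (b) says that the observer cannot detect the part of a fictitious view that she does not see.

### 5.4. Opportunistic Guesses

**Definition 5.7.** A *guess* is a triple $g=(V,f,\theta)$, where $|V|\le d$, the measure $f$ is uniform on the $H$-orbit of a legal view on $V$, and $\theta$ is fresh for $f$.

The set of guesses is finite, and it is nonempty because $V=\emptyset$ is allowed.

Always placing the fictitious view on $V$ would violate privacy, since it would distinguish $V$ from sets that must look the same. We therefore place a random part of it at a random location.

**Proposition 5.8.** *For every guess $g=(V,f,\theta)$, there is an admissible probability distribution $P^g$ on $\Omega^{[N]}$ such that:*

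1. *at most $d+1$ stamps occur in its support;*
2. *$K_\theta f\le3M^3P^g$ pointwise;*
3. *$\|P^g|_A-\pi^*P^g\|\le\delta$ for every $\pi:A\to B$ in $\mathcal G$.*

*Proof.* Let $\Pi$ be the set of matchings in $\mathcal G$ whose range is contained in $V$. It is a family of subsets of $[N]\times V$, closed under taking subsets. Put $p=1/(2dN)$ and
$$\omega(\sigma)=\sum_{\sigma'\in\Pi,\ \sigma'\supseteq\sigma}(-1)^{|\sigma'\setminus\sigma|}\,p^{|\sigma'|},\qquad\sigma\in\Pi .$$
Inclusion–exclusion gives
$$\sum_{\sigma\in\Pi,\ \sigma\supseteq\tau}\omega(\sigma)=p^{|\tau|},\qquad\tau\in\Pi. \tag{3}$$
Since $[N]\times V$ has at most $dN$ elements,
$$\omega(\sigma)\ge p^{|\sigma|}\big(2-(1+p)^{dN}\big)\ge p^{|\sigma|}(2-\sqrt e)\ge\frac1{3M^3}. \tag{4}$$
By (4), and by (3) with $\tau=\emptyset$, the weights $\omega$ form a probability distribution. Define
$$P^g=\sum_{\sigma\in\Pi}\omega(\sigma)\,K_\theta(\sigma^*f).$$

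This distribution is admissible by Lemma 5.6(a). It uses only $\theta$ and the stamps of $f$, which gives Property 1. Property 2 follows from (4), applied to the identity matching of $V$.

For Property 3, let $\Pi_A$ consist of the members of $\Pi$ with domain contained in $A$. Let $\omega_A$ be the law of the part of $\sigma\sim\omega$ whose domain lies in $A$. By Lemma 5.6(b),
$$P^g|_A=\sum_{\tau\in\Pi_A}\omega_A(\tau)\,(K_\theta\,\tau^*f)|_A, \tag{5}$$
and similarly for $B$. By (3), we have $\sum_{\tau'\supseteq\tau}\omega_A(\tau')=p^{|\tau|}$ for every $\tau\in\Pi_A$. These equations determine $\omega_A$.

The map $\tau\mapsto\tau\circ\pi$, with $\pi$ suitably restricted, is a bijection from $\Pi_B$ to $\Pi_A$ that preserves sizes and inclusions. It follows that $\omega_A(\tau\circ\pi)=\omega_B(\tau)$. We now compare (5) for $A$ and for $B$ term by term, using Lemma 5.6(c). This proves Property 3. $\square$

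The bound in Property 3 is the same for every guess, however unlikely its fictitious view was to begin with.

## 6. Proof of the Main Result: Exact Privacy

We first remove the privacy error of each $P^g$, allowing negative probabilities. We then mix the resulting measures so that the negative parts disappear.

### 6.1. Signed Guesses

With negative weights available, a guess can be made to cover the observed set with total weight one, whichever set is observed.

**Lemma 6.1.** *Let $\mathcal U$ be a nonempty family of subsets of $[N]$ of size at most $d$, closed under taking subsets. For $W\in\mathcal U$, put*
$$\gamma_W=\sum_{U\in\mathcal U,\ U\supseteq W}(-1)^{|U\setminus W|}.$$
*Let $f_W$, $W\in\mathcal U$, be admissible measures on $\Omega^W$ with $f_W|_I=f_I$ for all $I\subseteq W$, and let $\theta$ be fresh for all of them. Then*
$$\Big(\sum_{W\in\mathcal U}\gamma_WK_\theta f_W\Big)\Big|_A=f_A,\qquad A\in\mathcal U .$$

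*Proof.* By Lemma 5.6(b), the left-hand side equals $\sum_{I\subseteq A}a_I\,(K_\theta f_I)|_A$, where
$$a_I=\sum_{U\in\mathcal U}\ \sum_{W\subseteq U,\ W\cap A=I}(-1)^{|U\setminus W|}.$$
If $U$ has an element outside $A$, toggling its membership in $W$ shows that the inner sum vanishes. Hence $a_I=\sum_{I\subseteq U\subseteq A}(-1)^{|U\setminus I|}$, which is $1$ if $I=A$ and $0$ otherwise. Finally, $(K_\theta f_A)|_A=f_A$. $\square$

We will use two such families. If $\mathcal U$ consists of the proper subsets of $V$, then $\gamma_W=(-1)^{|V\setminus W|+1}$. If $\mathcal U$ consists of all sets of size at most $d$, then
$$\sum_W|\gamma_W|\le\sum_{U\in\mathcal U}2^{|U|}\le1+M2^d\le2M^2. \tag{6}$$

### 6.2. Cancelling the Error

**Proposition 6.2.** *For every guess $g$, there are an admissible signed measure $\nu^g$ on $\Omega^{[N]}$, of total mass one, and numbers $\kappa(g,g')\ge0$, such that:*

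1. *$\nu^g|_A=\sigma^*\nu^g$ for every $\sigma:A\to B$ in $\mathcal G$;*
2. *$|\nu^g-P^g|\le\sum_{g'}\kappa(g,g')P^{g'}$ pointwise, and $\sum_{g'}\kappa(g,g')\le1$.*

*Proof.* Write $Q=P^g$. Choose stamps $\theta_1,\dots,\theta_{d+1}$, each fresh for the stamps of $Q$ together with the previously chosen ones. This is possible, because each choice involves at most $2d+1$ stamps. We first construct the marginals of $\nu^g$.

**Claim 6.3.** *There are admissible measures $\Phi_V$ on $\Omega^V$, for $|V|\le d$, with $\Phi_\emptyset$ equal to the unit mass, such that the following hold whenever $|V|=j\ge1$.*

*(i) $\Phi_V$ uses only the stamps of $Q$ and $\theta_1,\dots,\theta_j$.*

*(ii) $\Phi_V|_W=\Phi_W$ for every $W\subseteq V$.*

*(iii) $\sigma^*\Phi_{V'}=\Phi_V$ for every $\sigma:V\to V'$ in $\mathcal G$.*

*(iv) The difference $D_V=\Phi_V-Q|_V$ satisfies $\|D_V\|\le j^j\delta$.*

We prove the claim by induction on $j$, noting that $D_\emptyset=0$. For every $V$ of size $j$, let
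$$G_V=Q|_V+\Big(\sum_{W\subsetneq V}(-1)^{|V\setminus W|+1}K_{\theta_j}D_W\Big)\Big|_V .$$
The measures $D_W$, $W\subsetneq V$, are admissible and have consistent marginals, and $\theta_j$ is fresh for them. Lemma 6.1 gives
$$G_V|_W=Q|_W+D_W=\Phi_W,\qquad W\subsetneq V. \tag{7}$$
Define $\Phi_V$ as the average of $\sigma^*G_{\sigma(V)}$ over all $\sigma\in\mathcal G$ with domain $V$.

Admissibility and (i) follow from the construction and Lemma 5.6(a). For (ii), let $W\subsetneq V$. By (7) and the induction hypothesis (iii), every term of the average has marginal $(\sigma|_W)^*\Phi_{\sigma(W)}=\Phi_W$ on $W$. For (iii), composition with $\sigma:V\to V'$ is a bijection from the members of $\mathcal G$ with domain $V'$ to those with domain $V$. The two averages therefore coincide.

For (iv), Property 3 of Proposition 5.8 and the induction hypothesis give
$$\|D_V\|\le\delta+\sum_{i=1}^{j-1}\binom ji i^i\delta\le\delta\Big(1+\sum_{i=1}^{j-1}\binom ji(j-1)^i\Big)\le j^j\delta .$$
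This proves the claim. In particular, $\|D_V\|\le M\delta$ for every $V$.

Now take the coefficients $\gamma_W$ of the family of all sets of size at most $d$, and define
$$\nu^g=Q+\sum_{|W|\le d}\gamma_WK_{\theta_{d+1}}D_W .$$
This measure is admissible. By Lemma 6.1, $\nu^g|_A=\Phi_A$ whenever $|A|\le d$. The case $A=\emptyset$ shows that its total mass is one, and (iii) gives Property 1.

Since $D_W$ is admissible, we can write $D_W=\sum_OD_W(O)f_O$. Here $O$ ranges over the $H$-orbits in its support, and $f_O$ is uniform on $O$. Each triple $g'=(W,f_O,\theta_{d+1})$ is a guess. For these guesses, set
$$\kappa(g,g')=3M^3\,|\gamma_W|\,|D_W(O)|,$$
and set $\kappa(g,g')=0$ for all others. Property 2 of Proposition 5.8 gives the required pointwise bound. By (6),
$$\sum_{g'}\kappa(g,g')\le3M^3\cdot2M^2\cdot M\delta=\frac6{M^3}\le1.\qquad\square$$

### 6.3. Completing the Proof of Theorem 3.1

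The matrix $\kappa$ is finite and nonnegative, with row sums at most one. Increase its diagonal entries to obtain a stochastic matrix, and let $\xi$ be a stationary distribution of that matrix. Then
$$\sum_g\xi(g)\kappa(g,g')\le\xi(g')\qquad\text{for every guess }g'.$$
Define $\mu=\sum_g\xi(g)\nu^g$. By Property 2 of Proposition 6.2, we have, pointwise,
$$\mu\ \ge\ \sum_g\xi(g)P^g-\sum_{g'}\Big(\sum_g\xi(g)\kappa(g,g')\Big)P^{g'}\ \ge\ 0 .$$
Thus $\mu$ is a probability distribution on $\Omega^{[N]}$.

The privacy constraints hold exactly, because they are linear and hold for every $\nu^g$. The correctness constraints hold exactly by Lemma 5.4, because every $\nu^g$ is supported on legal views. The length is bounded by (1). $\square$

The distributions on legal views that satisfy the privacy constraints form a polytope with rational data. We have shown that it is nonempty, so it has a rational point. The dealer's randomness can therefore be taken to be uniform on a finite set.

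## 7. Conclusions and Future Work

We have shown that an exponentially small error can be removed from any distribution design, with an overhead linear in its width. For garbling, PSM, and CDS, statistical and perfect security therefore define the same classes of functions with polynomial communication. The proof rests on rare correct guesses, whose fictitious views cancel the error of the ordinary executions.

Three questions remain. We do not know whether the factor $d$ is necessary. We also do not know whether a polynomial conversion is possible from a much larger error, such as a small constant in two-party PSM. Finally, our dealer is defined through a stationary distribution on an exponentially large set. It would be useful to identify designs for which a perfect solution can also be sampled efficiently.
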